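\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ux}{\underline{x}}

\begin{document}

\title{On the local-nonglobal minimizer of the $p$-regularized subproblem:
a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $p$-regularized subproblem (p-RS) is to minimize a quadratic function
plus the term $\frac{\sigma}{p}\|x\|^p$. For every $p>2$, Hsia, Sheu and
Yuan characterized its local-nonglobal minimizers by a secular function and
showed that there is at most one. We give a short, self-contained proof of
both results and of the global optimality condition. One inequality shows
that, in the relevant range, a critical point is a local minimizer exactly
when its multiplier is a local minimizer of a dual function of one variable.
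The proof uses no derivative of the objective beyond the gradient, no
determinant and no eigenvalue inequality. It also applies to the trust region
subproblem.
\end{abstract}

\section{Introduction}

Regularized Newton methods control the length of a step by adding a power of
its norm to the quadratic model of the objective. The step is obtained from
\[
\mbox{(p-RS)}\qquad \min_{x\in\R^n}
\Big\{g(x)=\frac12x^THx+c^Tx+\frac{\sigma}{p}\|x\|^p\Big\},
\]
where $\sigma>0$, $p>2$, and $H$ is symmetric with eigenvalues
$\alpha_1\le\dots\le\alpha_n$. If $\alpha_1<0$, there may be a
\emph{local-nonglobal} minimizer, that is, a local minimizer which is not
global.

The case $p=3$ is the cubic regularization; see Nesterov and Polyak
\cite{NP} and Cartis, Gould and Toint \cite{CGT}. Xia, Sheu, Fang and Xing
\cite{XSFX} described the local minimizers for $p=4$, and Gould, Robinson and
Thorne \cite{GRT} gave a necessary global optimality condition for $p>2$. The
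full description is due to Hsia, Sheu and Yuan \cite{HSY}. We reprove the
following results of theirs, the second being the main one.

\begin{itemize}
\item Theorem \ref{thm:global} ({\it cf.} Theorem 1 in Section 2 of
\cite{HSY}): The global minimizers are the critical points $x$ with
$H+\sigma\|x\|^{p-2}I\succeq0$, and they all have the same norm.

\item Theorem \ref{thm:local} ({\it cf.} Theorem 2 in Section 3 of
\cite{HSY}): On the possibly empty interval
$J=\big(\max\{-\frac{\alpha_2}{\sigma},0\},-\frac{\alpha_1}{\sigma}\big)$,
define a curve and a secular function by
\begin{equation}\label{eq:h}
x(t)=-(H+\sigma tI)^{-1}c,\qquad h(t)=\|x(t)\|^2-t^{\frac{2}{p-2}}.
\end{equation}
The local-nonglobal minimizers are the points $x(t^*)$ with $t^*\in J$,
$h(t^*)=0$ and $h'(t^*)>0$.

\item Theorem \ref{thm:unique} ({\it cf.} Theorem 3 in Section 3 of
\cite{HSY}): There is at most one such point.
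\end{itemize}

The proof of Theorem \ref{thm:local} in \cite{HSY} is a study of the Hessian
$\nabla^2g$. Principal minors and a fourth derivative along a circle place
$t^*$ in $J$. A determinant formula gives $h'(t^*)\ge0$, a third derivative
along a null vector excludes equality, and Weyl's inequality gives
sufficiency. Song, Xia and Liu \cite{SXL} treat a larger class of problems.
They rely on the results of Mart\'{\i}nez \cite{Mar} for the trust region
subproblem and on the determinant of a reduced Hessian. For quadratic programs
with one quadratic constraint, Ai, Zhang and Yuan \cite{AZY} avoid higher
derivatives by expanding the Lagrangian exactly along a feasible curve, but
they still work through the second order optimality conditions.

We dispense with second order conditions on $g$ altogether. Instead we compare
the values of $g$ with those of a dual function $d$ satisfying
$d'=\frac{\sigma}{2}h$. For $t\in J$, Lemma \ref{lem:key} bounds $g(y)-d(t)$
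from below by a weighted sum of squares in which only the first weight is
negative. Choosing $t$ to make the first square vanish gives $g(y)\ge d(t)$.
Choosing $y$ to make the other squares vanish and the bound tight gives
$g(y)\le d(t)$. So the local minimizers of $g$ and $d$ correspond, whether or
not they are degenerate (Lemma \ref{lem:dual}). One tangent line inequality
then gives both the strict sign of $h'(t^*)$ and the uniqueness.

Several ingredients are borrowed. At a critical point, Lemma \ref{lem:key} is
the estimate used for global sufficiency in \cite{HSY}, and comparing points of
equal norm in this way is classical \cite{Sor}. The circle in Lemma
\ref{lem:range} and the logarithmic convexity behind Lemma \ref{lem:tangent}
also occur in \cite{HSY}, the latter for uniqueness only. Lemma \ref{lem:dual}
is in the spirit of Toland's duality \cite{Tol} and of the ``double-min
duality'' for quartic problems \cite{GW,MG}. The latter is formulated for a
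negative definite shifted matrix, whereas $H+\sigma tI$ has exactly one
negative eigenvalue on $J$. Our contribution is the direct proof of Lemma
\ref{lem:dual} and its use in place of the Hessian analysis. None of the cited
results is used in our proofs.

Finally, as an application, the same argument recovers the corresponding
theorem for the trust region subproblem. That case was noted as open in
\cite{HSY} and was settled by Wang and Xia \cite{WX}.

\medskip\noindent{\bf Notations.}
We write $r=\frac{2}{p-2}$, so that $t=\|x\|^{p-2}$ is equivalent to
$\|x\|^2=t^r$. If $n=1$, we set $\alpha_2=+\infty$. Thus
\[
J=\{t>0\mid \alpha_1+\sigma t<0<\alpha_2+\sigma t\}.
\]
The theorems are invariant under orthogonal changes of variables, so we assume
throughout that $H={\rm Diag}(\alpha_1,\dots,\alpha_n)$. The first coordinate
vector is $e_1$, and $P\succeq0$ says that $P$ is positive semidefinite.

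\section{Characterization of the Global Minimizers by One Inequality}

Every local minimizer $x$ of (p-RS) is a critical point of $g$, that is,
\begin{equation}\label{eq:crit}
(H+\sigma tI)x=-c\quad\mbox{with}\quad t=\|x\|^{p-2}.
\end{equation}
To let $t$ vary independently of the point, define
\[
L(y,t)=\frac12y^T(H+\sigma tI)y+c^Ty-\frac{\sigma\,t^{r+1}}{2(r+1)},
\qquad y\in\R^n,\ t\ge0 .
\]

\begin{lem}\label{lem:key}
Let $t\ge0$ and $(H+\sigma tI)x=-c$. Then, for all $y\in\R^n$,
\begin{equation}\label{eq:key}
g(y)\ \ge\ L(x,t)+\frac12\sum_{i=1}^n(\alpha_i+\sigma t)(y_i-x_i)^2,
\end{equation}
with equality if and only if $\|y\|^2=t^r$. In particular, if
\eqref{eq:crit} holds, then $L(x,t)=g(x)$, and equality in \eqref{eq:key}
means $\|y\|=\|x\|$.
\end{lem}

\begin{proof}
The right hand side is $L(y,t)$, expanded about the stationary point $x$ of
the quadratic $L(\cdot,t)$. Since
\begin{equation}\label{eq:Lt}
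\frac{\partial L}{\partial t}(y,t)=\frac{\sigma}{2}\big(\|y\|^2-t^r\big),
\end{equation}
the function $L(y,\cdot)$ attains its maximum exactly where $t^r=\|y\|^2$.
There $t\|y\|^2=t^{r+1}=\|y\|^p$. As $\frac12-\frac1{2(r+1)}=\frac1p$, the
maximum is $g(y)$.
\end{proof}

\begin{lem}\label{lem:range}
Let $x$ be a local minimizer of (p-RS) and $t=\|x\|^{p-2}$. If
$\alpha_1+\sigma t<0$, then $x_1\ne0$ and $t\in J$.
\end{lem}

\begin{proof}
If $x_1=0$, then $c_1=0$ by \eqref{eq:crit}, and
\[
\frac{d}{ds}\,g(x+se_1)=\big(\alpha_1+\sigma\|x+se_1\|^{p-2}\big)s<0
\]
for all small $s>0$, a contradiction. Hence $x_1\ne0$ and $t>0$.

Suppose $\alpha_2+\sigma t\le0$. Rotating $(x_1,x_2)\ne(0,0)$ and keeping the
other coordinates fixed, we obtain points $y$ arbitrarily close to $x$ with
$\|y\|=\|x\|$ and $y_1\ne x_1$. By Lemma \ref{lem:key},
\[
g(y)-g(x)=\tfrac12(\alpha_1+\sigma t)(y_1-x_1)^2
+\tfrac12(\alpha_2+\sigma t)(y_2-x_2)^2<0,
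\]
again a contradiction.
\end{proof}

\begin{thm}\label{thm:global}
A point $x$ is a global minimizer of (p-RS) if and only if it satisfies
\eqref{eq:crit} and $\alpha_1+\sigma t\ge0$. All global minimizers have the
same norm.
\end{thm}

\begin{proof}
Under these conditions Lemma \ref{lem:key} gives $g(y)\ge g(x)$ for all $y$,
strictly if $\|y\|\ne\|x\|$. Conversely, a global minimizer $x$ satisfies
\eqref{eq:crit}. If $\alpha_1+\sigma t<0$, then $x_1\ne0$ by Lemma
\ref{lem:range}. The point $y=x-2x_1e_1$ has the same norm as $x$, so
$g(y)-g(x)=2(\alpha_1+\sigma t)x_1^2<0$, a contradiction.
\end{proof}

\section{Characterization of the Local-Nonglobal Minimizer by Duality}

For $t\in J$, define the dual function $d(t)=L(x(t),t)$. Since $x(t)$ is
stationary for $L(\cdot,t)$, the chain rule and \eqref{eq:Lt} give
\begin{equation}\label{eq:dprime}
d'(t)=\frac{\sigma}{2}\,h(t).
\end{equation}
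The next lemma reduces local optimality to a question in one variable.

\begin{lem}\label{lem:dual}
Let $c_1\ne0$ and let $t^*\in J$ be a root of $h$. Then $\ux=x(t^*)$ is a
local minimizer of $g$ if and only if $t^*$ is a local minimizer of $d$.
\end{lem}

\begin{proof}
We have $\ux_1\ne0$ and, by Lemma \ref{lem:key}, $g(\ux)=d(t^*)$. We apply
\eqref{eq:key} with $t\in J$ and $x=x(t)$. Its constant term is then $d(t)$,
and the weight $\alpha_i+\sigma t$ is negative for $i=1$ and positive for
$i\ge2$.

Let $t^*$ be a local minimizer of $d$. The function
$x_1(t)=-c_1/(\alpha_1+\sigma t)$ is continuous and strictly monotone on $J$.
So for every $y$ near $\ux$ there is a $t\in J$ with $x_1(t)=y_1$, and
$t\to t^*$ as $y\to\ux$. The term $i=1$ in \eqref{eq:key} vanishes, whence,
for $y$ close enough to $\ux$,
\[
g(y)\ge d(t)\ge d(t^*)=g(\ux).
\]

Let $\ux$ be a local minimizer of $g$. For $t$ near $t^*$, define $y$ by
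\[
y_1={\rm sign}(\ux_1)\sqrt{x_1(t)^2-h(t)},\qquad y_i=x_i(t)\quad(i\ge2).
\]
As $t\to t^*$, the radicand tends to $\ux_1^2>0$, and $y\to\ux$. Since
$\|y\|^2=\|x(t)\|^2-h(t)=t^r$, equality holds in \eqref{eq:key}. The terms
$i\ge2$ vanish, whence, for $t$ close enough to $t^*$,
\[
d(t)\ge g(y)\ge g(\ux)=d(t^*).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:tangent}
Let $c_1\ne0$ and let $t^*\in J$ be a root of $h$. Then
\begin{equation}\label{eq:tangent}
h(t)>(t/t^*)^r\,h'(t^*)\,(t-t^*)\qquad\mbox{for all }t\in J,\ t\ne t^*.
\end{equation}
\end{lem}

\begin{proof}
The function
\[
t^{-r}h(t)=\sum_{i=1}^nc_i^2
\exp\big(-r\log t-2\log|\alpha_i+\sigma t|\big)-1
\]
is strictly convex on $J$, because each exponent is strictly convex and
$c_1\neq0$. So it lies strictly above its tangent at $t^*$, where its value is
$0$ and its slope is $(t^*)^{-r}h'(t^*)$.
\end{proof}

We can now prove the main result.

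\begin{thm}\label{thm:local}
A point $\ux$ is a local-nonglobal minimizer of (p-RS) if and only if
$\ux=-(H+\sigma t^*I)^{-1}c$ for some $t^*\in J$ with $h(t^*)=0$ and
$h'(t^*)>0$.
\end{thm}

\begin{proof}
Let $\ux$ be a local-nonglobal minimizer and $t^*=\|\ux\|^{p-2}$. Theorem
\ref{thm:global} gives $\alpha_1+\sigma t^*<0$, so $\ux_1\ne0$ and $t^*\in J$
by Lemma \ref{lem:range}. Then \eqref{eq:crit} yields $c_1\ne0$, $\ux=x(t^*)$
and $h(t^*)=0$. By Lemma \ref{lem:dual}, $t^*$ is a local minimizer of $d$. If
$h'(t^*)\le0$, then \eqref{eq:dprime} and \eqref{eq:tangent} give $d'(t)>0$
for all $t<t^*$ in $J$, which is impossible. Hence $h'(t^*)>0$.

Conversely, let $t^*\in J$ satisfy $h(t^*)=0$ and $h'(t^*)>0$. Then
$c_1\ne0$, since otherwise
$h(t)=\sum_{i\ge2}c_i^2(\alpha_i+\sigma t)^{-2}-t^r$ would decrease on $J$. By
\eqref{eq:dprime}, $d'$ changes sign from negative to positive at $t^*$. So
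$t^*$ is a local minimizer of $d$, and $x(t^*)$ is a local minimizer of $g$ by
Lemma \ref{lem:dual}. Since $\|x(t^*)\|^{p-2}=t^*$ and
$\alpha_1+\sigma t^*<0$, Theorem \ref{thm:global} shows that it is not global.
\end{proof}

\begin{thm}\label{thm:unique}
For every $p>2$, the number of local-nonglobal minimizers of (p-RS) is zero or
one.
\end{thm}

\begin{proof}
Let $t^*$ be as in Theorem \ref{thm:local}; we have just seen that $c_1\ne0$.
By \eqref{eq:tangent}, $h(t)>0$ for all $t>t^*$ in $J$. So $t^*$ is the
largest root of $h$ in $J$, and this determines $x(t^*)$.
\end{proof}

\section{(TRS) by the Same Argument}

This section is not needed for Theorems \ref{thm:global}--\ref{thm:unique}.
For $\Delta>0$, consider the trust region subproblem
\[
\mbox{(TRS)}\qquad
\min\Big\{q(x)=\frac12x^THx+c^Tx\ \Big|\ \|x\|^2\le\Delta\Big\}.
\]
Keep $J$ and $x(t)$, with $\sigma=1$, and redefine
\[
h(t)=\|x(t)\|^2-\Delta,\qquad
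L(y,t)=q(y)+\frac t2\big(\|y\|^2-\Delta\big),\qquad d(t)=L(x(t),t).
\]
The following statement combines results of Mart\'{\i}nez \cite{Mar}, Lucidi,
Palagi and Roma \cite{LPR}, and Wang and Xia \cite{WX}.

\begin{thm}
The local-nonglobal minimizers of (TRS) are the points $x(t^*)$ with
$t^*\in J$, $h(t^*)=0$ and $h'(t^*)>0$. There is at most one.
\end{thm}

\begin{proof}
With $q$ in place of $g$, inequality \eqref{eq:key} holds for all feasible
$y$, with equality when $\|y\|^2=\Delta$. Hence the proof of Lemma
\ref{lem:dual} applies to $q$ on the ball, with $\Delta$ in place of $t^r$.
Identity \eqref{eq:dprime} is unchanged. Inequality \eqref{eq:tangent} holds
with $r=0$, since $h$ itself is strictly convex if $c_1\ne0$. If $c_1=0$, then
$h'\le0$ on $J$. If $c_1\ne0$ and $h(t^*)=0$, then changing the sign of the
first coordinate of $x(t^*)$ lowers $q$, so $x(t^*)$ is not global. The proofs
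of Theorems \ref{thm:local} and \ref{thm:unique} therefore carry over once we
show that any local-nonglobal minimizer $x$ satisfies $x_1\ne0$,
$\|x\|^2=\Delta$ and $x=x(t)$ for some $t\in J$.

The first order conditions give $t\ge0$ with $(H+tI)x=-c$ and
$t(\|x\|^2-\Delta)=0$. Thus $L(x,t)=q(x)$, and \eqref{eq:key} forces
$\alpha_1+t<0$, as $x$ is not global. Suppose $t=0$. The set
$\{u\mid u^THu<0\}$ is nonempty, open and symmetric, so it contains a feasible
direction $u$ at $x$ (take $x^Tu<0$ if $x\ne0$). Since $\nabla q(x)=0$, $q$
decreases along $u$, a contradiction. So $t>0$ and $\|x\|^2=\Delta$. If
$x_1=0$, then $y=(\cos\theta)x+(\sqrt\Delta\sin\theta)e_1$ lies on the sphere,
and
\[
q(y)-q(x)=\tfrac12(\alpha_1+t)\Delta\theta^2+O(\theta^4)<0
\]
for small $\theta\ne0$. So $x_1\ne0$, and the rotation in Lemma
\ref{lem:range} gives $\alpha_2+t>0$. Hence $t\in J$ and $x=x(t)$.
\end{proof}

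\section{Conclusions}

The descriptions of the global and local-nonglobal minimizers of (p-RS) follow
from inequality \eqref{eq:key} and the convexity of $t^{-r}h(t)$. The argument
also explains the condition $h(t^*)=0<h'(t^*)$: it says that $t^*$ is a local
minimizer of the dual function on $J$. The derivative of that function has the
sign of a strictly convex function. It can therefore pass from negative to
positive only once, and only with positive slope. This is why the
local-nonglobal minimizer is unique and why no gap separates the necessary and
the sufficient conditions, both for (p-RS) and for (TRS).

\end{document}
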